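# Optimal Fixed-Order Legalization of Any Fixed Number of Rows in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Once all standard cells have been assigned to rows and the order within each row is fixed, Placement Legalization asks for non-overlapping positions of minimum cost. For two rows and convex piecewise quadratic cell costs, Hougardy, Neuwohner and Schorr solve this problem in time $O(M\log M)$, where $M$ counts the cells and the kinks of their cost functions. We extend their theorem to every fixed number $r$ of rows and to cells of arbitrary heights. Our algorithm is deterministic and finds an exact optimum with $O(M\log M+K\log^4K)$ arithmetic operations and comparisons, whatever the real input data. Here, $K\le M$ is the least number of cells whose removal leaves the row sets of the other cells pairwise nested or disjoint. In particular, $K=0$ for two rows. The hidden constant grows very quickly with $r$.

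## 1 Introduction

*Legalization* turns the overlapping cell positions computed by Global Placement into disjoint ones, while moving the cells as little as possible. A common strategy first assigns the cells to rows, orders them, and then optimizes their $x$-coordinates. If all cells have single-row height, the last step is solved by the *Clumping Algorithm* of Kahng, Tucker and Zelikovsky [13], which also underlies the Abacus legalizer [18].

Taller cells couple the rows. Hougardy, Neuwohner and Schorr [12] show that two rows can still be optimized exactly in time $O(M\log M)$, where $M=n+N$ for $n$ cells whose convex piecewise quadratic costs have $N$ kinks in total. They transfer the cost of the single-row cells to the double-row cells, which form one chain. With three rows, however, cells covering the lower two rows can alternate with cells covering the upper two, and the remaining constraints no longer form a chain.

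Legalizers for more rows use minimum cost flows for linear movement [14], or an iterative method for a relaxation of the quadratic problem [4]. General optimization methods also apply, since the problem is dual to a convex cost flow problem. Scaling gives polynomial bounds that depend on the coordinate range [1]. Végh's algorithm for quadratic flows [20] is independent of the numerical data, but takes $O(q^4\log q)$ operations on $q$ arcs; see [6] for a recent generalization. For bounded treewidth, nearly linear bounds are known for approximate convex programming [7] and for linear flows with polynomially bounded integer data [8]. These do not give an exact near-linear algorithm for arbitrary costs and widths.

In this paper, we solve the fixed-order problem with convex piecewise quadratic costs exactly, for any fixed number $r$ of rows, in time
$$O(M\log M+K\log^4K).$$
Two cells *cross* if their row sets intersect and neither contains the other, and $K$ is the least number of cells whose removal destroys all crossings. The bound is always $O(M\log^4M)$. It is $O(M\log M)$ whenever $K=O(M/\log^3M)$, so it contains the main theorem of [12] as the case $r=2$. As in [12], positions are real numbers and arithmetic has unit cost. The result is theoretical, because the constant is an iterated exponential in $r$.

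We use several known ideas: the decomposition into parametric minimum cuts [10], mimicking networks [9], translation submodularity [15], proximity scaling [11], the fixing of tight constraints [16, 19], and interior point steps along cuts [2, 5]. The main new ingredient is a recursion that merges those parts of the instance whose widths are almost consistent, together with its amortized analysis. Its outline resembles the half-GCD algorithm [17].

Section 2 collects the tools we need and treats linear costs with integer constraints. Section 3 introduces the *Multi-Row Problem* and reformulates it. Section 4 reduces it to the linear case and derives the main theorem.

## 2 Preliminaries

This section provides the two subroutines of our algorithm.

- Section 2.1 recalls how a chain of cells is eliminated.
- Section 2.2 minimizes a linear function under integer difference constraints of bounded width.

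Time is the number of operations $+,-,\cdot,/$ and comparisons on a real RAM. We write $\|\cdot\|$ for the maximum norm, $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $t^+=\max\{t,0\}$. A scalar added to a vector is added to each coordinate. In running times, $\log t$ means $\log_2(t+2)$.

A list of objects involving variables has *width* at most $k$ if, for every split into a prefix and a suffix, at most $k$ variables occur in both. The *boundary* of a contiguous sublist consists of the variables that occur both inside and outside it, so it has at most $2k$ elements. Throughout, $k$ and $r$ are constants.

### 2.1 Chains and difference constraints

The following is contained in Theorem 2.4 and Lemma 4.1 of [12] and the discussion after that lemma.

**Theorem 2.1 ([12]).** *Consider $s$ ordered cells in one row, of total width $\ell\le x_{max}-x_{min}$, with convex piecewise quadratic costs having $N$ kinks. In time $O((s+N)\log(s+N))$, one can compute convex piecewise quadratic functions $P^-$ on $[x_{min},x_{max}-\ell]$ and $P^+$ on $[x_{min}+\ell,x_{max}]$, with $O(s+N)$ kinks, that have the following property. For every $[a,a']\subseteq[x_{min},x_{max}]$ of length at least $\ell$, an optimum placement within $[a,a']$ costs $P^-(a)+P^+(a')$. Such a placement can then be found in time $O(s)$.*

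A *system* is a list of arcs $e=(u,v)$ with lengths $c_e$ on a vertex set $V\cup\{0\}$. A vector $x$ with $x_0=0$ is *feasible* if $x_e:=x_v-x_u\le c_e$ for all arcs. We call $c_e-x_e$ the *slack* of $e$. A vertex set *cuts* an arc if it contains exactly one of its ends.

**Lemma 2.2.** *If a system is feasible and $x$ violates its constraints by a total of at most $\eta$, then some feasible $\bar x$ satisfies $\|\bar x-x\|\le\eta$.*

*Proof.* There is no negative cycle. The numbers $y_v=\min_u(x_u+\operatorname{dist}(u,v))$ satisfy all arc constraints, and $x_v-\eta\le y_v\le x_v$. Take $\bar x=y-y_0$. ∎

### 2.2 The Linear Problem

**Definition 2.3 (Linear Problem).**

**Instance:** A vector $b\in\mathbb R^V$ and a feasible system of $q$ arcs of bounded width. The system contains $(0,v)$ and $(v,0)$ for all $v\in V$, and $|c_e|\le U$ for some integer $U\ge1$.

**Task:** Find the coordinatewise least feasible vector minimizing $b\cdot x$.

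We use a balanced binary *distance tree* over the list of arcs (compare [3]). Each node stores the distances within its sublist between the boundary vertices of that sublist. The data of a concatenation follow from those of its two parts in constant time. Hence the tree is built in time $O(q)$, and changing a leaf or querying a sublist takes time $O(\log q)$.

For $\emptyset\ne A\subseteq V$, the *compression onto $A$* is obtained as follows. Keep one arc $(0,v)$ for each $v\in A$. Replace each maximal sublist of other arcs by arcs between its boundary vertices, with the finite distances as lengths. Finally, add redundant arcs $(0,v)$ and $(v,0)$ of length $U+1$ for each remaining vertex $v$.

The compression has $O(|A|)$ arcs, bounded width, and lengths of absolute value at most $qU$. It is found in time $O(|A|\log q)$. Its feasible set is the projection of the original one, since fixing boundary values that respect all distances creates no negative cycle in a sublist. Taking $|A|=1$, we obtain the least feasible vector $(-\operatorname{dist}(v,0))_v$ in total time $O(q\log q)$.

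The next lemma uses a simple version of the dual interior point method of [2].

**Lemma 2.4.** *Let $\|b\|\le1$ and $0<\varepsilon<1$. In time $O(q\log q\log(qU/\varepsilon))$, one can find a set $L$ of arcs such that*

1. *every feasible $x$ with $b\cdot x\le\mathrm{OPT}+\varepsilon$ has slack less than $1$ on all arcs of $L$, and*
2. *$|b(X)|\le11q^2\varepsilon$ for every $X\subseteq V$ that cuts no arc of $L$.*

*Proof.* Put $s_e(x)=c_e+\varepsilon/q^2-x_e$ and
$$\Phi_\mu(x)=b\cdot x/\mu-\sum_e\ln s_e(x).$$
Setting $b_0=-b(V)$ makes everything invariant under a common shift of all coordinates, so vertex $0$ may move as well. We start at a feasible vector and run one phase for each $\mu=qU,qU/2,\dots$, ending with $\mu\in(\varepsilon/2,\varepsilon]$.

*A phase.* To *refresh* an arc $e$ means to set $\sigma_e=s_e(x)$ and give it a budget of $\sigma_e/10$. Every later change of $s_e$ is deducted from the budget in absolute value. Thus $s_e\le1.1\sigma_e$ and $|1/s_e-1/\sigma_e|\le1/(9\sigma_e)$ as long as the budget is nonnegative. A phase starts by refreshing all arcs. For a vertex set $X$ with incidence vector $y$, let
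$$\Gamma(X)=b(X)/\mu+\sum_e\bigl(y_e+|y_e|/4\bigr)/\sigma_e.$$
While some $X$ has $\Gamma(X)<0$, we increase its coordinates until the budget of a cut arc is exhausted, and refresh that arc.

During such a move, $\Phi_\mu$ decreases at rate at least $(\frac14-\frac19)\sum_e|y_e|/\sigma_e$. Each exhausted budget therefore accounts for a decrease of at least $1/80$.

Let $\hat x$ be the vector at the end of the phase. Since $\frac14+\frac19<\frac1{2.2}$, we have
$$b\cdot y/\mu+\sum_e\bigl(y_e+|y_e|/2\bigr)/s_e(\hat x)\ge0\tag{1}$$
for all incidence vectors $y$. Decomposition into level sets extends this to all $y$. For any $x$ with positive $s_e(x)$, put $t_e=s_e(x)/s_e(\hat x)$ and $y=x-\hat x$. Then $y_e/s_e(\hat x)=1-t_e$, so (1) gives
$$b\cdot(x-\hat x)\ge\frac\mu2\sum_e(t_e-3).\tag{2}$$
Consequently, $\Phi_{\mu/2}(x)-\Phi_{\mu/2}(\hat x)\ge\sum_e(t_e-3-\ln t_e)\ge-2q$, and the next phase has $O(q)$ moves. In the first phase, the linear part changes by $O(1)$, while each $s_e$ starts at $\varepsilon/q^2$ or more and stays $O(U)$. Altogether there are $O(q\log(qU/\varepsilon))$ moves.

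*The set $L$.* For the final $\hat x$, let $L=\{e:s_e(\hat x)<1/(7q)\}$. Statement 2 follows from (1) with $y=\pm\mathbf 1_X$. By Lemma 2.2, $\mathrm{OPT}\le b\cdot\hat x+\varepsilon$. For $x$ as in statement 1, (2) therefore yields $\sum_et_e\le3q+8\le7q$, so $s_e(x)<1$ on $L$.

*Implementation.* Assign each $b_v$ to one arc at $v$, and build a balanced tree over the arcs. For each node $t$ and each subset $A$ of its boundary, maintain a set $X_t(A)$ that meets the boundary in $A$ and minimizes the part of $\Gamma$ belonging to $t$. It is represented by its value and by the two sets of the children that compose it. For each family $\mathcal A$ of boundary subsets, also store the least budget, and an arc attaining it, among the arcs below $t$ that are cut by $X_t(A)$ precisely for $A\in\mathcal A$.

These $O(1)$ data follow from those of the children. At the root, they give a minimizer of $\Gamma$ and the length of the move. A move along $X_t(A)$ is applied lazily: its length is subtracted from the entries with $A\in\mathcal A$ and added to a counter for $A$, to be passed to the children later.

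To refresh an arc, pass down all counters on the path to its leaf, which reveals its slack. Then recompute this path bottom-up. Only sets on the path change, and no counters are pending there. A move thus takes time $O(\log q)$, and starting a phase takes time $O(q)$. ∎

We now remove the dependence on $\varepsilon$ in the manner of Tardos [19] and Orlin [16].

**Theorem 2.5.** *For integer lengths and arbitrary real $b$, the Linear Problem can be solved in time $O(q\log q\log(qU))$.*

*Proof.* To *mark* an arc means to turn its constraint into an equation by adding the reverse arc at its leaf. With each distance, the distance tree also stores an unmarked arc on a shortest walk, or the information that some shortest walk uses only equations. We only mark arcs that are tight in all optimum solutions, so the set of optimum solutions never changes.

Choose $Q=\Theta(qU)$ at least as large as $11$, $qU$, and the number of arcs of any compression. While $b\ne0$, perform the following round. Call $v$ *active* if $|b_v|\ge\|b\|/Q^5$. Compress onto the active vertices and apply Lemma 2.4 with $\varepsilon=Q^{-4}$. Use the coefficient $b_v/\|b\|$ for active $v$, and zero otherwise.

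The omitted part of the normalized objective varies by at most $2U|V|/Q^5\le\varepsilon$. Hence all optimum solutions have slack less than $1$ on $L$. By total unimodularity, the optimum face has integral vertices, so all arcs of $L$ are tight on this face. In particular, $L$ contains none of the redundant arcs.

Mark the original arcs in $L$. For every distance arc in $L$, repeatedly query its sublist and mark the reported arc, until a shortest walk consists of equations. This is valid: the distance cannot drop while the optimum solutions remain feasible, so every shortest walk is tight at all of them.

All differences along $L$ are now fixed. In each connected component of $L$, including isolated vertices, move the sum of the active coefficients to one active vertex. If the component contains $0$, delete these coefficients instead. This changes the objective by a constant on the feasible set. By statement 2 of Lemma 2.4, $\|b\|$ drops by a factor of at least $Q$.

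An unchanged coefficient is therefore active in at most six rounds. A new coefficient only arises by adding two or more old ones, so there are at most $2|V|$ coefficients overall. The numbers of active vertices thus sum to $O(q)$, and a heap finds them. Each arc is marked at most once, which gives the time bound. When $b=0$, we return the least feasible vector. ∎

## 3 The Multi-Row Problem

In this section, we

- define the Multi-Row Problem,
- introduce *terms*, a class of cost functions closed under the elimination of variables, and
- reformulate the problem using $O(K)$ terms.

**Definition 3.1 (Multi-Row Problem).**

**Instance:**

- cells $C_1,\dots,C_n$ with widths $w_i>0$,
- for each cell a non-empty set $R_i\subseteq\{1,\dots,r\}$ of consecutive rows,
- coordinates $x_{min},x_{max}$, and
- convex, continuous, piecewise quadratic functions $f_i:\mathbb R\to\mathbb R$, given by sorted lists of pieces, with $N$ kinks in total.

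**Task:** Minimize $\sum_if_i(x_i)$ subject to

- $x_{min}\le x_i\le x_{max}-w_i$ for all $i$, and
- $x_i+w_i\le x_j$ whenever $i<j$ and $R_i\cap R_j\ne\emptyset$.

Any row orderings that admit a legal placement can be brought into this form by topological sorting. We assume feasibility, which is tested by packing all cells to the left. Recall that $M=n+N$.

*Remark.* Cells of height $1$ or $r$ cross no other cell. Hence $K$ is at most the number of cells of intermediate height, and the Double Row Problem of [12] has $K=0$. Our algorithm does not need to know $K$.

For a vector $z$, write $[z>\theta]=\{v:z_v>\theta\}$.

**Definition 3.2 (term).** A *term* consists of a finite set $T$ of variables, called *terminals*, *offsets* $o\in\mathbb R^T$, and a *table* $F:2^T\times\mathbb R\to\mathbb R$. The table is stored as a sorted list of *breakpoints*, with an affine function of $\theta$ for each $A\subseteq T$ on each resulting interval $[p,p')$.

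The table must have a *witness*, which is not stored. This is a representation
$$F(A,\theta)=\gamma(\theta)+\min_{X\subseteq W,\ X\cap T=A}\operatorname{cut}(X,\theta),\qquad \operatorname{cut}(X,\theta)=\sum_{v\in X}g_v(\theta)+\sum_{u\in X,\ v\in W\setminus X}\lambda_{uv}.$$
Here $W\supseteq T$ is finite, $\lambda\ge0$, and all $g_v$ are nondecreasing. For terminals $v$, we also require $g_v(\theta)\to\pm\infty$ as $\theta\to\pm\infty$.

The *level* of a terminal $v$ at $x$ is $z_v=x_v-o_v$, and the *cost* of the term is
$$\psi(z)=\int_{\mathbb R}\bigl(F([z>\theta],\theta)-F([\mathbf 0>\theta],\theta)\bigr)\,d\theta.$$

Costs only matter up to additive constants. We may therefore *shift* a term, replacing $o$ by $o+t$ and $F(A,\theta)$ by $F(A,\theta+t)$. The next lemma is a form of the threshold decomposition in [10].

**Lemma 3.3.** *Every term has the following properties.*

1. *For $A,A'\subseteq T$ and $\theta\le\theta'$,*
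$$F(A\cup A',\theta)+F(A\cap A',\theta')\le F(A,\theta)+F(A',\theta').\tag{3}$$
2. *On $[\alpha,\alpha']^T$, the cost $\psi(z)$ equals a constant plus the minimum of*
$$E(y)=\sum_{v\in W}\int_\alpha^{y_v}g_v(\theta)\,d\theta+\sum_{u,v\in W}\lambda_{uv}(y_u-y_v)^+$$
*over all $y\in[\alpha,\alpha']^W$ extending $z$. This needs a witness only on $[\alpha,\alpha')$.*
3. *$\psi$ is convex and submodular, and $\psi(z)\to\infty$ as $\|z\|\to\infty$.*

*Proof.* Inequality (3) holds for $\operatorname{cut}$ in place of $F$, because directed cuts are submodular and the $g_v$ are nondecreasing. Applying it to minimizing sets proves statement 1.

We have $E(y)=\int_\alpha^{\alpha'}\operatorname{cut}([y>\theta],\theta)\,d\theta$, and the integrand is at least $F([z>\theta],\theta)-\gamma(\theta)$. By (3) for $\operatorname{cut}$, the least sets attaining this bound exist and decrease with $\theta$. For all but finitely many $\theta$, they are thus the level sets of some $y$. This proves statement 2.

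Convexity follows from that of $E$, and submodularity from (3) with $\theta=\theta'$. Finally, for $v\notin A$, the difference $F(A\cup\{v\},\theta)-F(A,\theta)$ lies within $\Lambda=\sum\lambda_{uu'}$ of $g_v(\theta)$. Hence $\psi(z)\ge\sum_{v\in T}(\int_0^{z_v}g_v-\Lambda|z_v|)$, which tends to infinity. ∎

**Definition 3.4 (Term Problem).**

**Instance:** A list $H$ of $m$ *segments* that has width at most $k$. Each segment is a set of terms with pairwise disjoint terminal sets and at most $2k$ terminals in total.

**Task:** Find the least minimizer $x^*(H)$ of the sum $\Psi$ of the costs of all terms.

This minimizer exists by statement 3 of Lemma 3.3. There are at most $\nu:=2km$ variables. We write $B(H)$ for the total number of breakpoints.

**Proposition 3.5.** *In time $O(M\log M)$, the Multi-Row Problem reduces to a Term Problem with $k=r+1$, $O(K)$ segments and $O(M)$ breakpoints.*

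*Proof.* Regard the two ends of the rows as immovable cells of width zero covering all rows. Call two cells *neighbors* if they are consecutive in some row. It suffices to impose constraints $x_u+d\le x_v$ between neighbors.

A movable cell is *simple* if it has only one left and one right neighbor. The simple cells form disjoint chains. Using the distances $d$ as widths, Theorem 2.1 replaces a maximal chain between $u$ and $v$ by a cost for $x_u$, a cost for $x_v$, and a constraint between the new neighbors $u$ and $v$. We extend these costs linearly beyond their domains and keep only the strongest of parallel constraints.

Perform $r$ rounds, each eliminating all current chains. A round increases the size by at most a constant factor, so this takes time $O(M\log M)$. Theorem 2.1 also recovers the eliminated positions.

To count the remaining cells, fix $K$ cells whose removal destroys all crossings, and call them *irregular*. Let $Z_j$ consist of the movable cells present before round $j$ that are irregular or have height less than $j$. Consider a regular cell of height $j$ with no neighbor in $Z_j$. Each of its neighbors covers all its rows, so it is simple and disappears in round $j$. Thus $|Z_{j+1}|\le(2r+1)|Z_j|$. At the end, only the $O(K)$ cells of $Z_{r+1}$ remain.

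Next, continue all costs linearly outside $[x_{min},x_{max}]$, and let $\Lambda_0$ bound their absolute slopes. Replace each constraint by a penalty of $\Lambda=n\Lambda_0+1$ per unit of violation. By Lemma 2.2, the minimizers do not change.

Each cell cost, including the penalties at the row ends, gives a term with one terminal. A penalty $\Lambda(x_u+d-x_v)^+$ gives a term with $o_u=0$, $o_v=d$ and $\lambda_{uv}=\Lambda$. In each term, add the squared distance of $x_v$ from $[x_{min},x_{max}]$ for each terminal $v$. This preserves the minimizers. Taking $W=T$ and right derivatives as the $g_v$, we obtain witnesses with the required growth.

Let every term be its own segment. List them cell by cell, putting each constraint with its right cell. A variable occurring on both sides of a split belongs to the current cell or to the last earlier cell of some row. The width is therefore at most $r+1$. ∎

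## 4 Reduction to the Linear Problem

If every variable had the same offset in all its terms, we could add the tables and eliminate the variables one by one. Our algorithm enforces this where it causes the smallest error, solves the smaller instance recursively, and then corrects the error.

- Section 4.1 bounds the effect of perturbations.
- Section 4.2 describes three operations on instances.
- Section 4.3 halves the error of an approximate solution by solving one Linear Problem.
- Section 4.4 analyzes the recursion and concludes with the main result, Theorem 4.7.

### 4.1 Perturbations

**Lemma 4.1.** *Let the instance $H'$ arise from $H$ in one of the following ways.*

1. *Each table $F(A,\theta)$ is replaced by $F(A,\tau(\theta))$, where $\tau$ is nondecreasing, may depend on the term, and satisfies $|\tau(\theta)-\theta|\le\varepsilon$. Then $\|x^*(H')-x^*(H)\|\le\varepsilon$.*
2. *Each offset changes by at most $\varepsilon$. Then $\|x^*(H')-x^*(H)\|\le2\nu\varepsilon$.*

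*Proof.* Let $\psi_1,\psi_2$ be the costs of the tables $F(\cdot,\tau_1(\cdot))$ and $F(\cdot,\tau_2(\cdot))$, where $\tau_1(\theta)\le\tau_2(\theta+\alpha)$ for all $\theta$. Apply (3) at these two arguments to the sets $[z>\theta]$ and $[z'>\theta+\alpha]$. Integration gives
$$\psi_1\bigl(z\vee(z'-\alpha)\bigr)+\psi_2\bigl((z+\alpha)\wedge z'\bigr)\le\psi_1(z)+\psi_2(z').\tag{4}$$

Write $x=x^*(H)$ and $x'=x^*(H')$. For statement 1, sum (4) over all terms with $\alpha=\varepsilon$, $\tau_1=\mathrm{id}$ and $\tau_2=\tau$. It follows that $(x+\varepsilon)\wedge x'$ is optimum for $H'$, so $x'\le x+\varepsilon$. Exchanging the roles gives $x\le x'+\varepsilon$.

For statement 2, suppose that a coordinate of $x'-x$ exceeds $2\nu\varepsilon$. Among $0$ and the positive coordinates, there are then consecutive values $a<a'$ with $a'-a>2\varepsilon$. Put
$$X=\{v:x'_v-x_v\ge a'\},\qquad\alpha=a+\varepsilon,\qquad\eta=a'-a-2\varepsilon>0.$$
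Let $z$ and $z'$ be the levels of a term in the two solutions. Their difference $e=z'-z$ is at least $\alpha+\eta$ on $X$ and at most $\alpha$ elsewhere. Hence $e=e_1+e_2+e_3$, where $e_1=e\wedge\alpha$, $e_2=\eta\mathbf 1_X$ and $e_3=(e-\alpha-\eta)^+$. Using (4) with $\psi_1=\psi_2=\psi$ and the shifts $\alpha$ and $\eta$, we get
$$\begin{aligned}\psi(z+e_2)+\psi(z+e_1)&\le\psi(z)+\psi(z+e_1+e_2),\\ \psi(z+e_1+e_3)+\psi(z+e_1+e_2)&\le\psi(z+e_1)+\psi(z').\end{aligned}$$
Adding these inequalities over all terms yields
$$\Psi(x+\eta\mathbf 1_X)+\Psi'(x'-\eta\mathbf 1_X)\le\Psi(x)+\Psi'(x').$$
So $x'-\eta\mathbf 1_X$ is optimum for $H'$, contradicting the choice of $x'$. The other direction is symmetric. ∎

### 4.2 Restricting, merging and coarsening

Sort the levels of a term at $x^*(H)$. We call the $|T|-1$ consecutive differences its *gaps*. They only serve the analysis. Each of the following operations takes time $O(m+B(H))$.

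**Restricting.** Suppose that $\|\bar x-x^*(H)\|\le\Delta$, where $\Delta>0$. For a term, take the closed intervals of radius $2\Delta$ around its levels at $\bar x$. Let $J_1<\dots<J_s$ be the components of their union, and let $T_1,\dots,T_s$ be the corresponding sets of terminals. Replace the term by $s$ terms with the old offsets and the tables
$$F_i(A,\theta)=F(A\cup T_{i+1}\cup\dots\cup T_s,\hat\theta)+|A|(\theta-\hat\theta)\qquad(A\subseteq T_i),$$
where $\hat\theta$ is the point of $J_i$ closest to $\theta$. These tables have witnesses: fixing the other terminals only adds constants to the $g_v$ and changes $\gamma$, and the last summand provides the growth.

On the box $\|x-\bar x\|\le2\Delta$, the levels of $T_i$ stay in $J_i$, so the objective changes by a constant there. The box contains $x^*(H)$ in its interior. By convexity, $x^*(H)$ remains optimum. It also remains least, since the line segment towards a smaller minimizer would contain smaller minimizers inside the box.

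Restriction thus deletes some gaps and leaves the others unchanged. Consecutive levels of $T_i$ at $\bar x$ differ by at most $4\Delta$, so *all gaps larger than $6\Delta$ are deleted*. Breakpoints outside the $J_i$ are discarded, and $O(m)$ new ones appear.

**Merging.** For a pair of adjacent segments, consider the bipartite incidence graph of their terms and variables, and choose a spanning forest. Shift the terms and choose numbers $\pi_v$ so that, for each forest edge $\{h,v\}$, the offset of $v$ in $h$ is $\pi_v$. The *defect* of the pair is the largest deviation of any offset of a variable $v$ from $\pi_v$.

**Lemma 4.2.** *A pair with defect $\beta>0$ contains a gap of size at least $\beta/(4k)$.*

*Proof.* Follow the fundamental cycle of an edge attaining the defect. In each term on the cycle, take the difference between the levels of the two adjacent variables. These differences sum to $\pm\beta$. Each is bounded in absolute value by the sum of the gaps of its term, and the pair has fewer than $4k$ gaps. ∎

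To merge the pair, replace its offsets by the $\pi_v$ and add up the tables within each connected component. The witnesses are glued along their terminals. Then eliminate each variable $v$ that occurs in no other segment, by passing to
$$F'(A,\theta)=\min\{F(A,\theta),F(A\cup\{v\},\theta)\}.$$
The witness stays the same, and terms without terminals are dropped. Only boundary variables remain, so the result is a single valid segment. By (3), the difference $F(A\cup\{v\},\theta)-F(A,\theta)$ is nondecreasing in $\theta$ and nonincreasing in $A$. In particular, an elimination creates only $O(1)$ breakpoints.

Given the levels $z$ of the other terminals, *back-substitution* sets
$$z_v=\inf\{\theta:F([z>\theta]\cup\{v\},\theta)\ge F([z>\theta],\theta)\}.$$
By the same monotonicity, this is the least choice that attains the minimum defining $F'$ for almost every $\theta$. So $F'$ describes the cost minimized over $v$. Elimination therefore preserves the other coordinates of the least minimizer, and back-substitution recovers the missing one. The monotonicity also shows that changing $z$ by at most $\eta$ changes $z_v$ by at most $\eta$.

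**Coarsening with $\varepsilon\ge0$.** Scan the breakpoints of each term from left to right. Let $p$ be the first unprocessed breakpoint and $p'$ the last one in $[p,p+\varepsilon]$. Replace $F(A,\theta)$ by $F(A,p)$ on $[p,p')$, delete the breakpoints strictly between $p$ and $p'$, and continue after $p'$.

By Lemma 4.1, the least minimizer moves by at most $\varepsilon$. No breakpoint is created, and any interval of length $\varepsilon$ now contains at most four breakpoints of a term.

### 4.3 Halving the error

**Lemma 4.3.** *Given $\bar x$ and $\Delta>0$ with $\|\bar x-x^*(H)\|\le\Delta$, one can find a vector within $\Delta/2$ of $x^*(H)$ in time $O(m\log^2m+m\log B(H))$.*

*Proof.* Consider the restriction of $H$ for $\bar x$ and $\Delta$, without constructing its tables. Translate the variables so that $\bar x=0$, and shift each new term so that its interval $J_i$ lies in $[0,8k\Delta]$.

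Round all offsets to multiples of $\rho=\Delta/(8\nu)$ by binary search. On $J=[-\Delta,(8k+1)\Delta)$, round the argument $\theta$ of every table down to a multiple of $\Delta/4$. By Lemma 4.1, each of these two steps moves the least minimizer by at most $\Delta/4$. It therefore suffices to compute the new least minimizer, which lies in the box $\|x\|\le2\Delta$.

On this box, all levels lie in $J$. Each term is thus determined by its values at $O(1)$ grid points $\theta_j$, which we obtain by binary search in the original table.

These values have a witness of constant size, by the argument of [9]. Indeed, choose a minimizing set for each pair $(A,\theta_j)$ in any witness. Identify non-terminals that belong to exactly the same chosen sets, adding up their data. Every cut of the result is an original cut, and the chosen cuts survive, so all minima are preserved.

To find such a witness, try all of the constantly many choices of $W$ and of the minimizing sets. For each choice, the requirements on $\lambda_{uv}$, $g_v(\theta_j)$ and $\gamma(\theta_j)$ form a system of linear inequalities of constant size. It can be solved in constant time.

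By statement 2 of Lemma 3.3, we now have to minimize, over a box, a linear function plus $O(m)$ summands $\lambda(y_u-y_v-d)^+$ with $\lambda\ge0$. Here $y_v$ may be the constant $y_0=0$. Replace each such summand by $\lambda(t-y_v)$, with a new variable $t$ satisfying $t\ge y_v$ and $t\ge y_u-d$. We may bound $|t|$ by a sufficiently large constant multiple of $\Delta$.

All constants in the constraints are multiples of $\rho$ of absolute value $O(\Delta)$. Listing the constraints segment by segment and dividing by $\rho$, we obtain a Linear Problem with integer lengths and $q,U=O(m)$. Its least solution projects to the required least minimizer, so Theorem 2.5 completes the proof. ∎

### 4.4 The algorithm

Let the input have $m_0$ segments and $B_0$ breakpoints. A recursive call replaces $m\ge2$ by $m-\lceil\lfloor m/2\rfloor/2\rceil\le4m/5$. Let $D=O(\log m_0)$ be the depth at which one segment remains, and put
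$$\kappa=8k+5,\qquad\omega=4k\kappa^D=m_0^{O(1)}.$$
We call the following procedure with $\delta=0$.

**Algorithm 1: SOLVE$(H,\delta)$**

**Input:** An instance $H$ with $m$ segments and a tolerance $\delta\ge0$.

**Output:** A vector within $\delta$ of $x^*(H)$.

1. If $m=1$, eliminate all variables and return the result of back-substitution.
2. Form $p=\lfloor m/2\rfloor$ disjoint pairs of adjacent segments. Select $\lceil p/2\rceil$ pairs of smallest defect. Let $\beta$ be the largest selected defect, and put $\delta'=\max\{\delta,2\nu\beta\}$.
3. Obtain $H'$ from a copy of $H$ by merging the selected pairs and then coarsening all terms with $\delta'$.
4. Compute $x=\text{SOLVE}(H',\delta')$. Extend $x$ by back-substitution, using the tables from before the coarsening.
5. If $\beta\le\omega\delta$, reduce the error bound of $x$ from $3\delta'$ to $\delta$ by Lemma 4.3, and return $x$.
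6. Otherwise, reduce it to $\Delta=\beta/(32k)$, restrict $H$ using $x$ and $\Delta$, and go to step 2.

An *iteration* is one pass starting at step 2. It is *final* if it returns in step 5.

**Lemma 4.4.** *SOLVE is correct. Every non-final iteration deletes at least $m/4$ gaps larger than $\kappa^D\delta$. Each call has $O(1)$ iterations, and each iteration applies Lemma 4.3 $O(\log m_0)$ times.*

*Proof.* We use induction on $m$. Changing the offsets moves the least minimizer by at most $2\nu\beta\le\delta'$. Coarsening and the recursive call each add an error of at most $\delta'$, and back-substitution does not increase the error. The bound $3\delta'$ after step 4 is therefore valid.

In step 5, either $\delta=\delta'=0$ and $x$ is already exact, or $\delta'/\delta\le2\nu\omega$. In step 6, we have $\delta'=2\nu\beta$, so $\delta'/\Delta=O(m)$. This bounds the number of applications of Lemma 4.3.

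In a non-final iteration, at least $\lfloor p/2\rfloor+1\ge m/4$ pairs have defect at least $\beta>0$. By Lemma 4.2, each contains a gap of size at least $\beta/(4k)=8\Delta$. This gap exceeds $\kappa^D\delta$ and is deleted in step 6. There are fewer than $2km$ gaps initially, so there are at most $8k$ non-final iterations. ∎

A constant number of recursive calls on $4m/5$ segments would only give a polynomial bound. The key to a near-linear bound is that large gaps in a recursive call can be charged to large gaps of its caller. Let $G(H,a)$ be the number of gaps of size at least $a$.

**Lemma 4.5.** *In step 3, we have $G(H',\kappa a)\le G(H,a)$ for all $a\ge\delta'$.*

*Proof.* A term $h'$ of $H'$ stems from a connected family of terms of $H$, possibly a single term. Suppose this family has $j$ gaps of size at least $a$. Split its terminal sets at these gaps. Each split adds at most one connected component, so the resulting parts form at most $j+1$ components. If $a=0$, every component is a single variable, and $h'$ has at most $j$ gaps.

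Let $a>0$. Two variables in one component are joined by a path through at most $4k$ distinct parts. The gaps within these parts sum to at most $4ka$. Passing to the offsets of $h'$ adds at most $2\beta\le a$ per part. Moreover, $x^*(H')$ and $x^*(H)$ differ by at most $2\delta'\le2a$ on their common variables.

Two levels of $h'$ from one component thus differ by at most $(8k+4)a<\kappa a$. So its levels are covered by $j+1$ intervals shorter than $\kappa a$, and $h'$ has at most $j$ gaps of size at least $\kappa a$. ∎

The *volume* of a call is the sum of the numbers of segments over all iterations of this call and its descendants. A call with $m=1$ counts as one iteration.

**Lemma 4.6.** *A call SOLVE$(H,\delta)$ at depth $d$ has volume at most*
$$20(D-d)\,G(H,\kappa^d\delta)+5m.$$
*Moreover, the instances $H'$ it passes to its direct recursive calls have at most $B(H)+O(m)$ breakpoints in total.*

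*Proof.* The first claim is clear for $d=D$. For $d<D$, consider the gaps of size at least $\kappa^d\delta$. Let $s_i$ be the number of them deleted in iteration $i$ or, for the final iteration, the number still present. Then $\sum_is_i=G(H,\kappa^d\delta)$.

Let $H_i$ be the instance at the start of iteration $i$. Lemma 4.5 gives
$$G(H',\kappa^{d+1}\delta')\le G(H_i,\kappa^d\delta')\le s_i.$$
The second inequality holds because $\delta'\ge\delta$ and, in a non-final iteration, $\delta'>6\Delta$. By induction, iteration $i$ and its recursive call contribute at most
$$m+20(D-d-1)s_i+5\cdot\tfrac45m=20(D-d-1)s_i+5m.$$
For non-final iterations, $5m\le20s_i$ by Lemma 4.4. Summation proves the first claim.

Apart from $O(m)$ new ones, the breakpoints of $H'$ are shifted copies of distinct breakpoints of $H_i$. In a non-final iteration, the breakpoints of $H_i$ that survive step 6 lie in $O(m)$ intervals of length $4\Delta\le\delta'$, each belonging to one term. Because of the coarsening, only $O(m)$ of them appear in $H'$. Hence $B(H')$ is at most $O(m)$ plus the number of breakpoints discarded in step 6.

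In the final iteration, $B(H')\le B(H_i)+O(m)$. Each of the $O(1)$ restrictions adds only $O(m)$ breakpoints, so the second claim follows. ∎

It remains to add up the running time. By Lemma 4.6, the initial call has volume $S=O(m_0\log m_0)$, and the inputs of all calls at any one depth have $B_0+O(S)$ breakpoints in total. Selecting the pairs and performing all operations on tables therefore takes time $O(D(B_0+S))$. The applications of Lemma 4.3 take time
$$O\bigl(S\log m_0\,(\log^2m_0+\log(B_0+S))\bigr).$$
The contribution $m_0\log^2m_0\log B_0$ is $O(m_0\log^3m_0)$ if $B_0\le m_0^2$, and $O(B_0)$ otherwise. The Term Problem is thus solved exactly in time
$$O(B_0\log m_0+m_0\log^4m_0).$$
Proposition 3.5 provides $m_0=O(K)$ and $B_0=O(n+N)$, which proves our main result.

**Theorem 4.7.** *Let $r$ be fixed. Consider a feasible instance of the Multi-Row Problem with $r$ rows and $n$ cells whose convex piecewise quadratic costs have $N$ kinks in total. Let $K\le n$ be the least number of cells whose removal leaves no two crossing cells. Then an optimum solution can be computed deterministically on a real RAM in time*
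$$O\bigl((n+N)\log(n+N)+K\log^4K\bigr),$$
*where the constant depends only on $r$.*

## 5 Conclusion

We have shown that fixed-order legalization with convex piecewise quadratic costs can be solved exactly in near-linear time for every fixed number of rows, with no restriction on cell heights, widths or cost coefficients. Only crossing cells incur a cost beyond the bound known for two rows.

We have not implemented the algorithm, and we have not bounded the bit lengths of its intermediate numbers. It remains open whether the term $K\log^4K$ can be reduced to $K\log K$, and whether the dependence on $r$ can be made polynomial.
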